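\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Nonlinear tracking MPC with long artificial periods:\\
stability under quadratic growth in place of convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K\"ohler, M\"uller and Allg\"ower proved that model predictive control (MPC) with an artificial periodic reference exponentially stabilizes the optimal reachable trajectory, if the target is periodic and the reachable periodic outputs form a convex set and determine the reference uniquely.
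We show that a long artificial period can replace convexity, with an unchanged prediction horizon and globally solved online problems.
Suppose that the offset cost grows quadratically away from its minimizers and that any two references can be connected in bounded time.
With a small penalty on reference changes and a period above an explicit threshold, the closed loop then converges exponentially to a globally optimal periodic trajectory from every feasible state.
The order of the threshold is sharp.
Under an infinite-horizon growth condition and a controllability condition, we prove two further results for long periods.
For nonperiodic unreachable targets with preview, the error decays exponentially up to a residual that is exponentially small in the period.
For periodic problems with semialgebraic constraints and analytic or semialgebraic dynamics and output, the original scheme is exponentially stable without any modification.
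\end{abstract}

\section{Introduction}
Model predictive control (MPC) obtains a feedback law for a constrained nonlinear system from a finite-horizon optimal control problem~\cite{rawlings}.
In MPC for tracking, the reference is itself a decision variable, and an offset cost draws it towards an external target~\cite{limon08,limon16,limon18}.
Feasibility is then unaffected by changes of the target, even if the prediction horizon is short.

\textit{Motivation: }
For nonlinear systems and periodic targets, the basic stability result is due to K\"ohler, M\"uller and Allg\"ower~\cite[Thm.~8]{KMA}.
It assumes that the set of reachable periodic outputs is convex and that the output determines the reference.
Obstacles and forbidden operating ranges violate the first condition, and the periodic planning problem may then have many local minima.
Furthermore, nonperiodic targets are listed in~\cite{KMA} as an open topic.
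This paper addresses both restrictions.

\textit{Related work: }
Surveys of MPC with artificial references are given in~\cite{overview,tutorial}.
For setpoints, convexity has been relaxed through a convexifying homeomorphism~\cite{cotorruelo} and through offset costs that measure the length of a feasible path~\cite{soloperto,robots}.
Both methods need a connected set of steady states.
A large offset weight can also remove local minima, provided that the prediction horizon is long enough to pass the obstacle, see the discussion in~\cite{robots}.
In~\cite{transient}, convexity is replaced by the assumption that every nonoptimal reference has a better one nearby.
Periodic problems with several optimal solutions are treated in~\cite{coop} by penalizing changes of the artificial reference, and we take this penalty from there.
For economic costs, artificial periodic references yield the average performance of a locally optimal orbit~\cite{periodicEMPC}.

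Nonperiodic targets generated by a linear exosystem are treated in~\cite{han} for linear systems, with convergence for admissible targets.
For nonlinear systems, practical stability of an optimal time-varying trajectory is known for MPC without terminal ingredients, under dissipativity and controllability conditions and with a long prediction horizon~\cite{KMA19,pirkelmann}.

\textit{Contribution: }
With horizon $N$ and artificial period $T$, only $N+1$ elements of the artificial reference enter the tracking cost.
The remaining elements may change by a large amount in one step, so the reference does not have to move continuously towards the optimum.
We use this to prove three results.
All of them assume the terminal conditions of~\cite{KMA} and that the online problem is solved globally.
\begin{itemize}
\item Theorem~\ref{thm:main} generalizes~\cite[Thm.~8]{KMA}.
Given quadratic growth of the offset cost and a small penalty on reference changes, a better reference nearby is needed only above a cost level that, for large $T$, is proportional to $T$.
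If references can be connected in bounded time and $T$ exceeds an explicit threshold, it is not needed at all (Corollary~\ref{cor:global}).
The set of periodic references may then be disconnected, the minimizer need not be unique, and $T$ does not enter the convergence estimate.
Targets with a short period are covered by a variant with more decision variables.
\item Theorem~\ref{thm:nonper} treats bounded, nonperiodic, possibly unreachable targets with a preview of about $T/2$ steps, again with the penalty.
Under a growth and a controllability condition at the optimal trajectory (Assumption~\ref{ass:inf}) and for large $T$, the error decays exponentially up to a residual that is exponentially small in $T$.
\item Theorem~\ref{thm:orig} concerns the unmodified scheme of~\cite{KMA}.
If Assumption~\ref{ass:inf} holds with a periodic target and optimal trajectory, and $T$ is a large multiple of their period, then this trajectory is asymptotically stable on the whole feasible set.
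It is exponentially stable if the data are definable in an o-minimal structure, for example semialgebraic.
\end{itemize}
We are not aware of earlier results that obtain global convergence in the presence of strict local minima from the length of the artificial period.
Two examples show that the order of the period threshold and the exponential form of the residual cannot be improved.

\textit{Outline: }
Section~\ref{sec:pre} recalls tracking MPC for a given reference.
Section~\ref{sec:main} states the scheme and proves the results.
Section~\ref{sec:ex} gives the examples, and Section~\ref{sec:con} the conclusion.

\textit{Notation: }
We write $\|x\|_Q^2=x^\top Qx$ and abbreviate $|x|=\|x\|_Q$ for the state weight $Q$.
Time intervals $[a,b)$ consist of integers.
References are indexed by absolute time, so the usual shifted reference is simply the same sequence.

\section{Tracking MPC for a given reference}
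\label{sec:pre}
Consider the system $x_{t+1}=f(x_t,u_t)$ with output $h(x_t,u_t)\in\mathbb{R}^{n_y}$ and constraints $(x_t,u_t)\in\cZ\subset\mathbb{R}^{n+m}$.
Throughout, $f$ and $h$ are continuous, and the sets $\cZ$ and $\cZ_r\subseteq\operatorname{int}(\cZ)$ are compact.
A \emph{reference} is a sequence $r=(r_j)_{j\in\mathbb{Z}}$ with
\[
r_j=(x_j[r],u_j[r])\in\cZ_r,\qquad x_{j+1}[r]=f(r_j).
\]
Let $\cA$ be the set of references and $\cP_T$ the set of $T$-periodic references, which we regard as a compact subset of $\mathbb{R}^{(n+m)T}$.
Let $\bar d$ bound the distance between the states of any two points of $\cZ_r$.

Fix $N\geq1$ and $Q,R\succ0$, and let $\ell(x,u,r_j)=|x-x_j[r]|^2+\|u-u_j[r]\|_R^2$.
Given a terminal cost $V_f$ and terminal sets $\mathcal{X}_f$, define
\begin{align*}
V_t(x,r)=\min\ &\sum_{k=0}^{N-1}\ell(\bar x_k,\bar u_k,r_{t+k})+V_f(\bar x_N,r_{t+N})\\
\text{s.t. }&\bar x_0=x,\quad \bar x_{k+1}=f(\bar x_k,\bar u_k),\quad(\bar x_k,\bar u_k)\in\cZ,\quad k\in[0,N),\\
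&\bar x_N\in\mathcal{X}_f(r_{t+N}),
\end{align*}
with $V_t=\infty$ in case of infeasibility.
This problem depends on $r$ only through $r_t,\dots,r_{t+N}$.
We use the terminal conditions of~\cite[Ass.~2]{KMA}, with the boundedness of $V_f$ made explicit.

\begin{assum}
\label{ass:term}
The cost $V_f$ is nonnegative and uniformly bounded on the terminal sets.
For all $r\in\cA$, $j\in\mathbb{Z}$ and $x\in\mathcal{X}_f(r_j)$, there is an input $u$ with $(x,u)\in\cZ$, $f(x,u)\in\mathcal{X}_f(r_{j+1})$ and
$V_f(f(x,u),r_{j+1})\leq V_f(x,r_j)-\ell(x,u,r_j)$.
Moreover, there are $c_u\geq1$ and $\epsilon>0$ such that, for all $r\in\cA$ and all $t,x$,
\begin{equation}
\label{eq:local}
|x-x_t[r]|\leq\epsilon\quad\Longrightarrow\quad V_t(x,r)\leq c_u|x-x_t[r]|^2.
\end{equation}
\end{assum}

Designs that satisfy this assumption are given in~\cite[Sec.~2]{KMA}.
If $V_t(x,r)<\infty$ and $u$ is the first input of a minimizer, then
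\begin{subequations}
\label{eq:V}
\begin{align}
|x-x_t[r]|^2\leq\ell(x,u,r_t)&\leq V_t(x,r)\leq\bar V,\label{eq:Vbound}\\
V_{t+1}(f(x,u),r)&\leq V_t(x,r)-\ell(x,u,r_t).\label{eq:Vdec}
\end{align}
\end{subequations}
The constant $\bar V>0$ exists because $\cZ$ is compact and $V_f$ is bounded.
Inequality~\eqref{eq:Vdec} follows by shifting the minimizer and appending the terminal input.

\section{Tracking MPC for dynamic target signals without convexity}
\label{sec:main}
We state the scheme in Section~\ref{sec:scheme} and analyze it for periodic targets in Section~\ref{sec:theory}.
Section~\ref{sec:nonper} treats nonperiodic targets, and Section~\ref{sec:orig} removes the penalty on reference changes.

\subsection{The MPC scheme}
\label{sec:scheme}
Let $(y_j)_{j\in\mathbb{Z}}$ be a bounded target signal and $S\succ0$.
Set $\phi_j(z)=\|h(z)-y_j\|_S^2$, and let $\bar\phi$ be an upper bound of all $\phi_j$ on $\cZ_r$.
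For $1\leq H\leq T$, define the window $I_t=[t-\lfloor T/2\rfloor,\,t-\lfloor T/2\rfloor+T)$ and
\[
\Phi_t(r)=\sum_{j\in I_t}\phi_j(r_j),\qquad
D_t(r,q)=\sum_{j=t}^{t+H-1}|x_j[r]-x_j[q]|^2.
\]
At time $t$, the controller computes a minimizer $r^t$ of
\begin{equation}
\label{eq:MPC}
\min_{r\in\cP_T}\ V_t(x_t,r)+\Phi_t(r)+\mu D_t(r,r^{t-1}),
\end{equation}
where $\mu\geq0$ and the last term is omitted at $t=0$.
It applies the first input $u_t$ of a minimizer for $V_t(x_t,r^t)$.
We assume that all minima are attained and that global minimizers are computed.
Ties may be broken arbitrarily.

If the target is $T$-periodic, then $\Phi_t=:\Phi$ does not depend on $t$ on $\cP_T$, and~\eqref{eq:MPC} with $\mu=0$ is exactly the scheme of~\cite{KMA}.
For every $\mu$, the two schemes have the same decision variables and constraints.
By~\eqref{eq:Vdec}, $r^t$ is feasible at time $t+1$.
Hence~\eqref{eq:MPC} is recursively feasible and $(x_t,u_t)\in\cZ$ for all $t$, even if the target is replaced online.
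After such a replacement, the results below apply again if the penalty is omitted for one step.

\subsection{Theoretical analysis}
\label{sec:theory}
In this subsection the target is $T$-periodic.
For $r,q\in\cP_T$, let
\[
E_T(r)=\Phi(r)-\min_{\cP_T}\Phi,\qquad d_T(r,q)^2=\sum_{j=0}^{T-1}|x_j[r]-x_j[q]|^2,
\]
and let $\cP^*$ be the set of minimizers of $\Phi$.
Note that $D_t\leq d_T^2$, with equality if $H=T$.
For a reference denoted by $r^*$, we write $x_j^*=x_j[r^*]$.

\begin{assum}
\label{ass:growth}
There is $\sigma>0$ such that for each $r\in\cP_T$ there is $r^*\in\cP_T$ with $E_T(r^*)=0$ and $E_T(r)\geq\sigma d_T(r,r^*)^2$.
\end{assum}

\begin{assum}
\label{ass:descent}
Levels $\bar w>0$ and $w_0\in[0,\bar w]$ are given.
There is $\kappa\in(0,1]$ such that for each $r\in\cP_T$ with $w_0<E_T(r)\leq\bar w$ there is $\hat r\in\cP_T$ with
\[
d_T(\hat r,r)\leq\epsilon/2,\qquad E_T(\hat r)+(2c_u+\mu)d_T(\hat r,r)^2\leq(1-\kappa)E_T(r).
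\]
\end{assum}

Assumption~\ref{ass:growth} does not exclude local minima.
Assumption~\ref{ass:descent} excludes them only between the two levels.
For $w_0=0$ it is a condition of the type used in~\cite{transient}.
For $w_0=\bar w$ it is void, and we then set $\kappa=1$.
The next result compares these assumptions with the convexity and uniqueness condition~\cite[Ass.~6]{KMA}, which implies the hypotheses of part~(a).

\begin{prop}
\label{prop:compare}
Let $Y(r)=(h(r_j))_{j\in[0,T)}$ and suppose that $d_T(r,q)\leq L_g\|Y(r)-Y(q)\|_S$ on $\cP_T\neq\emptyset$ for some $L_g>0$.
\begin{itemize}
\item[(a)] If $Y(\cP_T)$ is convex, then Assumption~\ref{ass:growth} holds, and Assumption~\ref{ass:descent} holds with $w_0=0$ for all $\bar w$ and $\mu$.
\item[(b)] Without convexity, Assumption~\ref{ass:growth} holds for Lebesgue almost every target in $\mathbb{R}^{n_yT}$, with $\sigma$ depending on the target.
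\end{itemize}
For these targets, all minimizers have the same state sequence.
\end{prop}
\begin{proof}
(a) We follow~\cite{KMA}.
Let $r^*\in\cP^*$.
The optimality condition for the projection onto a convex set gives $E_T(r)\geq\|Y(r)-Y(r^*)\|_S^2$, so we can take $\sigma=L_g^{-2}$.
Choose $\hat r$ with $Y(\hat r)=(1-\theta)Y(r)+\theta Y(r^*)$.
Then $E_T(\hat r)\leq(1-\theta)E_T(r)$ and $d_T(\hat r,r)^2\leq\theta^2E_T(r)/\sigma$.
Assumption~\ref{ass:descent} follows with
$\theta=\min\{1,\sigma/(4c_u+2\mu),\tfrac\epsilon2\sqrt{\sigma/\bar w}\}$ and $\kappa=\theta/2$.

(b) This is a standard consequence of Alexandrov's theorem, by which a finite convex function has a second-order expansion at almost every point~\cite[Sec.~6.4]{evans}.
The function $\psi(y)=\max_{r\in\cP_T}\{2\langle y,Y(r)\rangle_S-\|Y(r)\|_S^2\}$ is convex and globally Lipschitz.
Let $y$ be a point with such an expansion and let $r^*$ attain the maximum.
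Then $2Y(r^*)$ is the gradient of $\psi$ at $y$ with respect to $\langle\cdot,\cdot\rangle_S$, and there is $a>0$ with
\[
\psi(y+v)\leq\psi(y)+2\langle v,Y(r^*)\rangle_S+a\|v\|_S^2\quad\text{for all }v.
\]
Here the expansion covers small $v$ and the Lipschitz property covers all other $v$.
Bounding the left side from below by the term belonging to $r$ gives
$E_T(r)\geq2\langle v,Y(r)-Y(r^*)\rangle_S-a\|v\|_S^2$.
The choice $v=(Y(r)-Y(r^*))/a$ yields $\sigma=1/(aL_g^2)$.

In both parts, $r^*$ does not depend on $r$, which proves the last claim.
\end{proof}

We impose the following conditions on the tuning:
\begin{equation}
\label{eq:tuning}
H\geq M:=\begin{cases}1,&w_0=0,\\ \lceil\sigma^{-1}\max\{4w_0/\epsilon^2,16c_u\}\rceil,&w_0>0,\end{cases}
\qquad \mu\leq\frac\sigma4,\qquad \mu>0\text{ if }w_0>0.
\end{equation}
With the convention $(M-1)/\mu=0$ for $M=1$, define
\[
c_d=\sqrt{c_u}+\sqrt{\frac{M-1}\mu},\qquad
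\gamma=\min\Big\{\frac{\epsilon^2}{4c_d^2\bar w},\frac{\min\{\kappa,3/8\}}{1+2M+2c_uc_d^2}\Big\},\qquad
c_v=\max\Big\{c_u,\frac{\bar w}{\epsilon^2}\Big\}.
\]
The following lemma is the central estimate.
It allows other sets of references and an optimization error $\eta$, both of which are needed in Section~\ref{sec:nonper}.

\begin{lem}
\label{lem:contract}
Let Assumption~\ref{ass:term} and~\eqref{eq:tuning} hold.
Let $\cR\subseteq\cA$ and $E:\cR\to[0,\infty)$ satisfy one of the following:
\begin{itemize}
\item[(i)] $\cR=\cP_T$, $H=T$, and Assumption~\ref{ass:growth} holds for $E$;
\item[(ii)] there is $r^*\in\cR$ with $E(r^*)=0$ and $E(r)\geq\sigma D_t(r,r^*)$ for all $r\in\cR$ and all $t$.
\end{itemize}
If $w_0<\bar w$, suppose also that $\cR=\cP_T$ and that Assumption~\ref{ass:descent} holds for $E$.
Let $r^t\in\cR$ and $x_{t+1}=f(x_t,u_t)$, where $u_t$ is the first input of a minimizer for $V_t(x_t,r^t)$.
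Suppose that $W_t:=V_t(x_t,r^t)+E(r^t)\leq\bar w$ for $t\geq0$ and that, for some $\eta\geq0$,
\begin{equation}
\label{eq:inexact}
W_t+\mu D_t(r^t,r^{t-1})\leq V_t(x_t,r)+E(r)+\mu D_t(r,r^{t-1})+\eta\qquad\forall r\in\cR,\ t\geq1.
\end{equation}
Then $W_{t+1}\leq W_t+\eta$ and $W_{t+M}\leq(1-\gamma)W_t+M\eta$ for all $t\geq0$.
\end{lem}
\begin{proof}
Write $\ell_s=\ell(x_s,u_s,r^s_s)$.
The candidate $r^s$ in~\eqref{eq:inexact} at time $s+1$ and~\eqref{eq:Vdec} give
\begin{equation}
\label{eq:dec}
W_{s+1}\leq W_s-\ell_s-\mu D_{s+1}(r^{s+1},r^s)+\eta.
\end{equation}
This proves the first claim.
For the second, it suffices to find $j\in\{t+1,\dots,t+M\}$ with
\begin{equation}
\label{eq:goal}
W_j\leq(1-\gamma)W_t+(j-t)\eta.
\end{equation}
Let $\Delta=\sum_{s=t}^{t+M-1}\big(\ell_s+\mu D_{s+1}(r^{s+1},r^s)\big)$.

\textbf{Case 1:} $\Delta\geq\gamma W_t$.
Summing~\eqref{eq:dec} gives~\eqref{eq:goal} with $j=t+M$.

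In the other two cases, $\Delta<\gamma W_t\leq\epsilon^2/(4c_d^2)$.
We first show that the state then stays close to the old reference $r^t$ for $M$ steps.
By~\eqref{eq:local} and~\eqref{eq:Vbound},
\begin{equation}
\label{eq:small}
V_s(x_s,r^s)\leq c_u\ell_s\leq c_u\Delta,\qquad s\in[t,t+M).
\end{equation}
Let $t<j\leq t+M$.
By~\eqref{eq:V} and~\eqref{eq:small}, $|x_j-x_j[r^{j-1}]|^2\leq V_j(x_j,r^{j-1})\leq c_u\Delta$.
For $t<s<j$, we have $j\in[s,s+H)$ because $M\leq H$.
The Cauchy--Schwarz inequality therefore gives
\begin{equation}
\label{eq:drift}
|x_j[r^{j-1}]-x_j[r^t]|\leq\sum_{s=t+1}^{j-1}\sqrt{D_s(r^s,r^{s-1})}\leq\sqrt{(M-1)\Delta/\mu}.
\end{equation}
Together,
\begin{equation}
\label{eq:follow}
|x_j-x_j[r^t]|\leq c_d\sqrt\Delta\leq\epsilon/2,\qquad t<j\leq t+M.
\end{equation}

\textbf{Case 2:} $\Delta<\gamma W_t$ and $E(r^t)>w_0$.
Since $E(r^t)\leq\bar w$, Assumption~\ref{ass:descent} provides a reference $\hat r$ for $r=r^t$.
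By~\eqref{eq:follow}, $|x_{t+1}-x_{t+1}[\hat r]|\leq\epsilon$.
Hence~\eqref{eq:local} and~\eqref{eq:inexact} imply
\[
W_{t+1}\leq2c_uc_d^2\Delta+(2c_u+\mu)d_T(\hat r,r^t)^2+E(\hat r)+\eta
\leq(1-\kappa+2c_uc_d^2\gamma)W_t+\eta.
\]
By the choice of $\gamma$, this gives~\eqref{eq:goal} with $j=t+1$.

\textbf{Case 3:} $\Delta<\gamma W_t$ and $E(r^t)\leq w_0$.
If $w_0=0$, then~\eqref{eq:small} gives $W_t\leq c_u\Delta<c_u\gamma W_t\leq W_t$, which is impossible.
So $w_0>0$.
Let $r^*$ be the reference from~(ii), or the one that Assumption~\ref{ass:growth} assigns to $r^t$ under~(i).
Then $\sum_{j=t+1}^{t+M}|x_j[r^t]-x_j^*|^2\leq E(r^t)/\sigma$.
One of these $M$ indices satisfies
\[
|x_j[r^t]-x_j^*|^2\leq\frac{E(r^t)}{\sigma M}\leq\min\Big\{\frac{\epsilon^2}4,\frac{W_t}{16c_u}\Big\}.
\]
With~\eqref{eq:follow}, we get $|x_j-x_j^*|\leq\epsilon$.
Thus $r^*$ is feasible at time $j$, and
\[
V_j(x_j,r^*)\leq2c_uc_d^2\Delta+W_t/8.
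\]
It remains to bound the penalty.
Under~(i), the triangle inequality for $d_T$ and the second inequality in~\eqref{eq:drift} give
\[
\mu D_j(r^*,r^{j-1})\leq2\mu E(r^t)/\sigma+2M\Delta\leq W_t/2+2M\Delta.
\]
Under~(ii), $\mu D_j(r^*,r^{j-1})\leq W_{j-1}/4\leq(W_t+(j-1-t)\eta)/4$.
In both situations, the candidate $r^*$ in~\eqref{eq:inexact} yields
\[
W_j\leq\tfrac58W_t+(2c_uc_d^2+2M)\gamma W_t+(j-t)\eta,
\]
which implies~\eqref{eq:goal}.
\end{proof}

\begin{thm}
\label{thm:main}
Let the target be $T$-periodic, and let Assumptions~\ref{ass:term}--\ref{ass:descent} and~\eqref{eq:tuning} hold.
Suppose that all elements of $\cP^*$ have the same state sequence, or that $\mu>0$ and $H=T$.
There are $C>0$ and $\rho\in(0,1)$, depending only on $c_u,\epsilon,\sigma,\mu,\kappa,w_0,\bar w$, with the following property.
For every closed loop of~\eqref{eq:MPC} with $V_0(x_0,r^0)+E_T(r^0)\leq\bar w$, there is $r^*\in\cP^*$ such that
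\begin{equation}
\label{eq:exp}
|x_t-x_t^*|\leq C\rho^t\min_{r\in\cP^*}|x_0-x_0[r]|,\qquad t\geq0.
\end{equation}
\end{thm}
\begin{proof}
\textbf{Part I:} Decay of the cost.
Condition~\eqref{eq:inexact} holds with $\cR=\cP_T$, $E=E_T$ and $\eta=0$.
By~\eqref{eq:dec}, $W_t\leq W_0\leq\bar w$.
Let $e_0$ be the minimum in~\eqref{eq:exp}.
If $e_0\leq\epsilon$, then $W_0\leq c_ue_0^2$ by~\eqref{eq:local}, since there is no penalty at $t=0$.
Otherwise, $W_0\leq\bar we_0^2/\epsilon^2$.
Lemma~\ref{lem:contract} now gives
\[
W_t\leq(1-\gamma)^{\lfloor t/M\rfloor}W_0\leq\frac{c_v}{1-\gamma}\rho^{2t}e_0^2,\qquad\rho=(1-\gamma)^{1/(2M)}.
\]

\textbf{Part II:} Convergence of the state.
If the optimal state sequence is unique, then
\begin{equation}
\label{eq:lower}
|x_t-x_t^*|\leq|x_t-x_t[r^t]|+|x_t[r^t]-x_t^*|\leq(1+\sigma^{-1/2})\sqrt{W_t},
\end{equation}
and~\eqref{eq:exp} follows.
If $\mu>0$ and $H=T$, then~\eqref{eq:dec} gives $d_T(r^{s+1},r^s)\leq\sqrt{W_s/\mu}$.
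Let $r^*$ be an accumulation point of $(r^s)$ in $\cP_T$.
By continuity, $E_T(r^*)=0$.
Moreover,
$|x_t-x_t^*|\leq\sqrt{W_t}+\sum_{s\geq t}\sqrt{W_s/\mu}$,
and summing the geometric series proves~\eqref{eq:exp}.
\end{proof}

By Proposition~\ref{prop:compare}(a), the choice $\mu=0$, $w_0=0$, $\bar w=\bar V+T\bar\phi$ recovers~\cite[Thm.~8]{KMA} in the setting of Section~\ref{sec:pre}.
Cases~1 and~2 above follow the case distinction of that paper.
The new step is Case~3, which uses a turnpike-type counting argument.
A reference with moderate excess cost passes close to an optimal one within $M$ steps.
If the cost hardly decreases in the meantime, the state follows it to that point, and there the controller can switch to the optimal reference in a single step.

To dispense with Assumption~\ref{ass:descent} on the whole feasible set, we need a bound on the initial cost that does not grow with $T$.

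\begin{assum}
\label{ass:connect}
There is $\nu\geq1$ such that for all $r,q\in\cA$ and $t\in\mathbb{Z}$, some reference coincides with $r$ at all times $j<t$ and with $q$ at all times $j\geq t+\nu$.
\end{assum}

\begin{cor}
\label{cor:global}
Let the target be $T$-periodic, and let Assumptions~\ref{ass:term}, \ref{ass:growth} and~\ref{ass:connect} hold.
\begin{itemize}
\item[(a)] Let $0<\mu\leq\sigma/4$, $H=T$ and $\bar w=\bar V+(N+1+2\nu)\bar\phi$. If
\begin{equation}
\label{eq:threshold}
T\geq\max\Big\{N+1+2\nu,\ \frac{4\bar w}{\sigma\epsilon^2},\ \frac{16c_u}\sigma\Big\},
\end{equation}
then every closed loop with a feasible initial state satisfies~\eqref{eq:exp} for some $r^*\in\cP^*$.
The constants $C,\rho$ depend only on $c_u,\epsilon,\sigma,\mu,\bar w$.
\item[(b)] Let $T\geq1$ be arbitrary, $\sigma'=\sigma/(1+\sigma)$ and $0<\mu\leq\sigma'/4$.
In~\eqref{eq:MPC}, optimize over $r\in\cP_{kT}$ with $H=kT$ and the offset cost
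\[
\Phi'(r)=\min_{p\in\cP_T}\{k\Phi(p)+d_{kT}(r,p)^2\}.
\]
For all sufficiently large $k$, every closed loop with a feasible initial state satisfies~\eqref{eq:exp} for some $r^*\in\cP^*\subseteq\cP_T$, with $C,\rho$ independent of $k$.
\end{itemize}
\end{cor}
\begin{proof}
(a) Let $r$ be feasible for $x_0$ and let $r^*\in\cP^*$.
Follow $r$ at the times $0,\dots,N$, connect to $r^*$ in $\nu$ steps, follow $r^*$ until time $T-\nu$, and return to $x_T[r]=x_0[r]$ in $\nu$ steps.
The periodic extension $\hat r$ satisfies $V_0(x_0,\hat r)=V_0(x_0,r)\leq\bar V$.
It differs from $r^*$ at no more than $N+1+2\nu$ times per period, so $W_0\leq\bar w$.
Apply Theorem~\ref{thm:main} with $w_0=\bar w$.

(b) The cost $\Phi'$ is continuous and its minimum is $k\min\Phi$.
Its minimizers have the same state sequences as the elements of $\cP^*$.
If $p$ attains $\Phi'(r)$ and Assumption~\ref{ass:growth} assigns $r^*$ to $p$, then
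\[
\Phi'(r)-k\min\Phi\geq\sigma d_{kT}(p,r^*)^2+d_{kT}(r,p)^2\geq\sigma'd_{kT}(r,r^*)^2.
\]
The construction in~(a) with $p=r^*$ gives $W_0\leq\bar w':=\bar V+(N+1+2\nu)\bar d^2$.
For $w_0=\bar w$, the proof of Theorem~\ref{thm:main} uses only the continuity and the growth of the offset cost.
It therefore applies once $kT$, $\sigma'$ and $\bar w'$ satisfy~\eqref{eq:threshold}.
\end{proof}

\begin{rem}
Part~(b) adds decision variables but leaves $N$ unchanged, and its feasible set contains that of~\cite{KMA} because $\cP_T\subseteq\cP_{kT}$.
Under Assumptions~\ref{ass:term} and~\ref{ass:connect} and the Lipschitz condition of Proposition~\ref{prop:compare}, it removes convexity for every period and almost every target.
The required $k$ depends on the target through $\sigma$.
Global solution of the online problem is essential in Case~3, since a local solver may miss the candidate $r^*$.
\end{rem}

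\subsection{Nonperiodic target signals}
\label{sec:nonper}
We now drop the periodicity of the target, so that $T$ is only a design parameter.
The window $I_t$ is centered at the present time.
The mismatch between a periodic reference and a nonperiodic target thus arises about $T/2$ steps away, and we show that its effect decays exponentially with this distance.

Fix $r^*\in\cA$.
Let $\cE$ be the set of references that differ from $r^*$ at finitely many times, and define
\[
E_\infty(q)=\sum_{j\in\mathbb{Z}}\big(\phi_j(q_j)-\phi_j(r_j^*)\big)\quad(q\in\cE),\qquad
A_I(r)=\sum_{j\in I}|x_j[r]-x_j^*|^2.
\]
We say that $r$ \emph{touches} at time $s$ if $x_s[r]=x_s^*$.
A \emph{detour} of $r$ on an interval $I$ is a reference $\hat r$ that equals $r$ outside $I$ and touches at some $s\in I$.
Its \emph{price} is $\sum_{j\in I}(\phi_j(\hat r_j)-\phi_j(r_j))$, which may be negative.

\begin{assum}
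\label{ass:inf}
There are $r^*\in\cA$, constants $\sigma,c_p>0$ and an integer $B\geq1$ such that:
\begin{itemize}
\item[(a)] $E_\infty(q)\geq\sigma A_{\mathbb{Z}}(q)$ for all $q\in\cE$;
\item[(b)] on every interval $I$ of length $B$, every $r\in\cA$ has a detour with price at most $c_pA_I(r)$.
\end{itemize}
\end{assum}

Part~(a) says that $r^*$ is the optimal reachable trajectory and that the cost grows quadratically around it.
It follows by summation from strict dissipativity, that is, from
\[
\phi_j(x,u)-\phi_j(r^*_j)+\Lambda_j(x)-\Lambda_{j+1}(f(x,u))\geq\sigma|x-x_j^*|^2\quad\text{on }\cZ_r
\]
with storage functions satisfying $\Lambda_j(x_j^*)=0$, compare~\cite{KMA19,pirkelmann}.
It also holds, whatever the shape of $\cZ_r$, if $y_j=h(r_j^*)$ and the output contains the state.
Part~(b) is a controllability condition.
The following criterion allows constraints to be active along $r^*$ outside short recurring intervals.

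\begin{prop}
\label{prop:detour}
Let Assumptions~\ref{ass:connect} and~\ref{ass:inf}(a) hold, and let $f,h$ be twice continuously differentiable near $\cZ_r$.
Suppose that there are integers $B_0,n_c$ and $\delta>0$ such that every interval of length $B_0$ contains four adjacent intervals of length $n_c$ with the following property.
On each of them, the $\delta$-balls around the points $r_j^*$ lie in $\cZ_r$, and the controllability Gramian of the linearization along $r^*$ has all eigenvalues at least $\delta$.
Then Assumption~\ref{ass:inf}(b) holds.
\end{prop}
\begin{proof}
Let $I$ have length $B=\max\{B_0,2\nu\}$, and let $t_0<\dots<t_4$ be the endpoints of the four intervals.
Set $e=\max_{i\in\{1,3\}}|x_{t_i}[r]-x^*_{t_i}|$, so that $e^2\leq A_I(r)$.
The Gramian bound and compactness make all constants below independent of $I$ and $r$.

By the inverse function theorem on each of the four intervals, there is $\bar e>0$ with the following property.
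If $e\leq\bar e$, then some $q\in\cE$ equals $r^*$ outside $[t_0,t_4)$, stays within $O(e)$ of $r^*$, and has the states $x_{t_1}[r]$, $x^*_{t_2}$, $x_{t_3}[r]$ at the times $t_1,t_2,t_3$.
Exchange the parts of $r$ and $q$ on $[t_1,t_3)$.
This gives a detour of $r$ and a reference $q'\in\cE$.
The price of the detour is $E_\infty(q)-E_\infty(q')\leq E_\infty(q)$.

By Assumption~\ref{ass:inf}(a), the inputs of $r^*$ on $[t_0,t_4)$ locally minimize the cost among all inputs that steer $x^*_{t_0}$ to $x^*_{t_4}$.
The Jacobian of this endpoint constraint is surjective, so the Lagrangian is stationary for a bounded multiplier.
As $q$ satisfies the same constraint, $E_\infty(q)$ equals the change of the Lagrangian and is thus $O(e^2)$.

If $e>\bar e$, use Assumption~\ref{ass:connect} to go from $r$ to $r^*$ and back.
The price is at most $2\nu\bar\phi\leq2\nu\bar\phi e^2/\bar e^2$.
\end{proof}

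If a reference $r$ touches at times $s<s'$, its \emph{inner part} is the reference $q\in\cE$ that equals $r$ on $[s,s')$ and $r^*$ elsewhere.
\emph{Removing} the inner part means replacing $r$ by $r^*$ on $[s,s')$.
This gives a reference whose cost is lower by $E_\infty(q)\geq\sigma A_{[s,s')}(r)$.

Set $w_1=(N+1+2B)\bar\phi$.
Taking detours on $[t-B,t)$ and $[t+N+1,t+N+1+B)$ and then the inner part shows the following:
\begin{equation}
\label{eq:trunc}
\forall r\in\cA,\ t\in\mathbb{Z}\quad\exists\tilde q\in\cE:\qquad\tilde q=r\text{ on }[t,t+N+1),\qquad E_\infty(\tilde q)\leq w_1.
\end{equation}
Detours on long intervals are exponentially cheap.
The proof adapts the hole-filling technique~\cite{widman}.

\begin{lem}
\label{lem:cheap}
Let Assumption~\ref{ass:inf} hold, $\lambda=c_p/(c_p+\sigma)$ and $k\geq0$.
On every interval $I$ of length $(2k+1)B$, every $r\in\cA$ has a detour with price at most $c_p\lambda^kA_I(r)$.
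\end{lem}
\begin{proof}
Divide $I$ into blocks $0,\dots,2k$ of length $B$.
Let $A_i$ be the sum of $|x_j[r]-x_j^*|^2$ over the blocks $i,\dots,2k-i$.
For $1\leq i\leq k$, take detours on the blocks $i-1$ and $2k-i+1$ and remove the inner part.
The result is a detour on $I$ with price at most $c_p(A_{i-1}-A_i)-\sigma A_i$.
If this number is nonpositive for some $i$, we are done.
Otherwise, $A_i\leq\lambda A_{i-1}$ for all $i$, and a detour on the middle block has price at most $c_pA_k\leq c_p\lambda^kA_0$.
\end{proof}

The next lemma shows that, near the present time, the periodic problem and the infinite-horizon problem almost coincide.

\begin{lem}
\label{lem:transfer}
Let Assumption~\ref{ass:inf} hold.
Let $G\geq1$ and $k\geq0$ be integers with $G+2(2k+1)B\leq\lfloor T/2\rfloor$.
Let $\beta=c_p\lambda^k$, and let $p$ minimize $\Phi_t$ on $\cP_T$.
\begin{itemize}
\item[(a)] For each $r\in\cP_T$ there is $q\in\cE$ with $q=r$ on $[t,t+G)$ and
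\[E_\infty(q)\leq\Phi_t(r)-\Phi_t(p)+\beta A_{I_t}(r).\]
\item[(b)] For each $q\in\cE$ there is $r\in\cP_T$ with $r=q$ on $[t,t+G)$ and
\[\Phi_t(r)-\Phi_t(p)\leq E_\infty(q)+\beta A_{I_t}(q)+\beta A_{I_t}(p).\]
\item[(c)] If $y$ and $r^*$ are $T$-periodic, then $\Phi(r)-\Phi(r^*)\geq\sigma d_T(r,r^*)^2$ for all $r\in\cP_T$.
\end{itemize}
\end{lem}
\begin{proof}
Let $L=(2k+1)B$.
Call $[t-L,t)$ and $[t+G,t+G+L)$ the near intervals, and $[t-2L,t-L)$ and $[t+G+L,t+G+2L)$ the far intervals.
All four lie in $I_t$.
A reference that agrees with an element of $\cP_T$ outside $I_t$ has equal states at the two endpoints of $I_t$.
Its restriction to $I_t$ therefore extends to an element of $\cP_T$ with the same value of $\Phi_t$.

(a) Apply Lemma~\ref{lem:cheap} to $r$ on both near intervals, and let $q$ be the inner part of the result.
Removing it leaves a reference whose cost $\Phi_t$ is at most $\Phi_t(r)+\beta A_{I_t}(r)-E_\infty(q)$ and at least $\Phi_t(p)$.

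(b) Apply Lemma~\ref{lem:cheap} to $q$ on both near intervals, and let $\hat q$ be the inner part of the result.
The two discarded tails, each completed by $r^*$, belong to $\cE$ and have $E_\infty\geq0$.
Hence $E_\infty(\hat q)\leq E_\infty(q)+\beta A_{I_t}(q)$.
Next, apply Lemma~\ref{lem:cheap} to $p$ on both far intervals and remove the inner part.
The result $\hat p$ satisfies $\Phi_t(\hat p)\leq\Phi_t(p)+\beta A_{I_t}(p)$.
It equals $r^*$ on $[t-L,t+G+L)$, while $\hat q$ equals $r^*$ outside this interval.
Inserting $\hat q$ into $\hat p$ on this interval and extending periodically from $I_t$ gives $r$ with $\Phi_t(r)=\Phi_t(\hat p)+E_\infty(\hat q)$.

(c) For $i\geq1$, take detours of $r$ on $[-B,0)$ and $[iT,iT+B)$.
The inner part $q$ satisfies
$\sigma i\,d_T(r,r^*)^2\leq E_\infty(q)\leq i(\Phi(r)-\Phi(r^*))+2B\bar\phi$.
Divide by $i$ and let $i\to\infty$.
\end{proof}

\begin{thm}
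\label{thm:nonper}
Let the target be bounded, let Assumptions~\ref{ass:term} and~\ref{ass:inf} hold, and let $0<\mu\leq\sigma/4$.
Set $w_0=\bar w=2\bar V+3w_1+2$ and $H=M$, with $M$ from~\eqref{eq:tuning}.
There are $\bar T$, $C>0$ and $\rho\in(0,1)$ such that for all $T\geq\bar T$, every closed loop of~\eqref{eq:MPC} with a feasible initial state satisfies
\begin{equation}
\label{eq:practical}
|x_t-x_t^*|\leq C\rho^t|x_0-x_0^*|+C\rho^T,\qquad t\geq0.
\end{equation}
The constants depend on the target only through $\bar\phi,\sigma,c_p,B$.
If $y$ and $r^*$ are $T$-periodic, the term $C\rho^T$ can be omitted.
\end{thm}
\begin{proof}
\textbf{Part I:} Reduction to the infinite-horizon problem.
Let $G=\max\{N,H\}+1$, take the largest $k$ allowed in Lemma~\ref{lem:transfer}, and set $\eta=3\beta T\bar d^2$.
Since $k$ grows linearly in $T$, $\eta$ decays exponentially in $T$.
Choose $\bar T$ such that $k$ exists and $\eta\leq1$ for all $T\geq\bar T$.

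Let $q^t\in\cE$ be obtained from $r^t$ by Lemma~\ref{lem:transfer}(a) at time $t$, and set $W_t=V_t(x_t,q^t)+E_\infty(q^t)$.
By the choice of $G$, the references $q^t$ and $r^t$ define the same tracking problem at time $t$, and $D_t(\cdot,q^{t-1})=D_t(\cdot,r^{t-1})$.
Given $q\in\cE$, let $r$ be as in Lemma~\ref{lem:transfer}(b).
Optimality of $r^t$ gives
\[
V_t(x_t,q^t)+\Phi_t(r^t)+\mu D_t(q^t,q^{t-1})\leq V_t(x_t,q)+\Phi_t(r)+\mu D_t(q,q^{t-1}).
\]
Subtract $\Phi_t(p)$, and use parts~(a) and~(b) of the lemma with $A_{I_t}\leq T\bar d^2$.
This shows that the references $q^t$ satisfy~\eqref{eq:inexact} with $\cR=\cE$ and $E=E_\infty$.
At $t=0$, the same inequality holds without the penalty terms.

\textbf{Part II:} Uniform bound on the cost.
Use the candidate $\tilde q$ that~\eqref{eq:trunc} assigns to $q^t$.
At $t=0$, this gives $W_0\leq\bar V+w_1+1\leq\bar w$.
For $t\geq1$, Assumption~\ref{ass:inf}(a) gives
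\[
\mu D_t(\tilde q,q^{t-1})\leq\frac{2\mu}\sigma\big(E_\infty(\tilde q)+E_\infty(q^{t-1})\big)\leq\frac{w_1+W_{t-1}}2.
\]
Hence $W_t\leq(\bar w+W_{t-1})/2$, and $W_t\leq\bar w$ for all $t$ by induction.

\textbf{Part III:} Convergence.
Lemma~\ref{lem:contract} applies with condition~(ii) and yields
\[
W_t\leq(1-\gamma)^{\lfloor t/M\rfloor}W_0+(1+1/\gamma)M\eta.
\]
The candidate $r^*$ and the bound $W_0\leq\bar w$ give $W_0\leq c_v|x_0-x_0^*|^2+\eta$.
Inequality~\eqref{eq:lower} holds with $q^t$ in place of $r^t$.
Since $M$, $\gamma$ and $c_v$ do not depend on $T$, \eqref{eq:practical} follows.

If $y$ and $r^*$ are $T$-periodic, Lemma~\ref{lem:transfer}(c) gives Assumption~\ref{ass:growth} with a unique optimal state sequence.
By~\eqref{eq:trunc} and Lemma~\ref{lem:transfer}(b), $V_0(x_0,r^0)+E_T(r^0)\leq\bar V+w_1+1\leq\bar w$.
The last claim thus follows from Theorem~\ref{thm:main}.
\end{proof}

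An asymptotic accuracy $\delta$ therefore requires a period and a preview of order $\log(1/\delta)$, while $N$ and the terminal ingredients stay fixed.
During the first $\lfloor T/2\rfloor$ steps, the scheme also reads target values at negative times.
Any bounded extension of the target that satisfies Assumption~\ref{ass:inf} can be used there.

\subsection{The scheme without penalty}
\label{sec:orig}
The penalty forces the state to follow an old plan in~\eqref{eq:follow}.
Without it, the controller might plan to approach $r^*$ at every step and always postpone doing so, an effect known from economic MPC~\cite{muellergruene}.
We now exclude this for the unmodified scheme of~\cite{KMA}.

For the exponential rate, we call the data \emph{definable} if $\cZ_r$ and the restrictions of $f,h$ to $\cZ_r$ are definable in an o-minimal expansion of the real field.
This holds if $\cZ_r$ is semialgebraic and $f,h$ are semialgebraic or real analytic near $\cZ_r$.
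We use four standard facts~\cite{dries,driesmiller}.
Sets described by first-order formulas in definable data are definable.
A definable subset of $\mathbb{R}$ is a finite union of points and intervals.
A definable family of nonempty sets has a definable selection.
A bounded definable function on $(0,s_0)$ has a limit at $0$.

\begin{thm}
\label{thm:orig}
Let Assumptions~\ref{ass:term} and~\ref{ass:inf} hold with $T_0$-periodic $y$ and $r^*$, and let $\mu=0$.
For every sufficiently large multiple $T$ of $T_0$, the trajectory $x^*$ is uniformly asymptotically stable for the closed loop of~\eqref{eq:MPC} on the whole feasible set.
If the data are definable, it is uniformly exponentially stable on this set, with constants that may depend on $T$.
\end{thm}
\begin{proof}
\textbf{Part I:} Stability.
Let $\bar w=\bar V+2w_1$ and $c_v=\max\{c_u,\bar w/\epsilon^2\}$.
Use Lemma~\ref{lem:transfer} with $G=N+1$ and the largest allowed $k$.
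Take $T$ so large that $\theta:=\beta/\sigma$ satisfies $\theta\leq1$ and $2\theta<\sigma/c_v$.
By part~(c) of the lemma, we can choose $p=r^*$.
With $A_{I_t}(r)\leq E_T(r)/\sigma$ and $A_{I_t}(q)\leq E_\infty(q)/\sigma$, the bounds in parts~(a) and~(b) become
\begin{equation}
\label{eq:relative}
E_\infty(q)\leq(1+\theta)E_T(r)\qquad\text{and}\qquad E_T(r)\leq(1+\theta)E_\infty(q),
\end{equation}
respectively.
Let $W_t=V_t(x_t,r^t)+E_T(r^t)$.
By~\eqref{eq:trunc} and~\eqref{eq:relative}, $W_t\leq\bar w$ at every feasible state.
As there is no penalty, $W_t\leq c_v|x_t-x_t^*|^2$ holds at all times.
Together with~\eqref{eq:dec} and~\eqref{eq:lower}, this proves uniform stability.

\textbf{Part II:} Uniform attractivity.
We claim that for every $\omega>0$ there is $\tau(\omega)$ such that each closed loop satisfies $W\leq\omega$ after $\tau(\omega)$ steps.
Suppose not.
Then there are arbitrarily long closed-loop segments with $\omega<W\leq\bar w$.
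Since $W$ is nonincreasing, for each $i\geq1$ we can select such a segment of length $iT$ that starts at a multiple of $T$ and on which $W$ decreases by at most $1/i$.
By periodicity, we may let it start at $t=0$.

Pass to a diagonal subsequence along which $(x_t,u_t)$, $r^t$ and $W_t$ converge for every $t\geq0$.
All $W_t$ have the same limit $w\geq\omega$.
By~\eqref{eq:dec}, $\ell_t\to0$, so $(x_t,u_t)$ and $r^t_t$ have the same limit $z_t\in\cZ_r$.
Its state $a_t$ satisfies $a_{t+1}=f(z_t)$ and
\begin{equation}
\label{eq:away}
|a_t-x_t^*|^2\geq w/c_v.
\end{equation}
The limit of $r^t$ equals $z_t$ at time $t$ and has $E_T\leq w$.
On the other hand, let $r\in\cP_T$ satisfy $x_t[r]=a_t$.
By~\eqref{eq:local}, eventually $W_t\leq c_u|x_t-a_t|^2+E_T(r)$, and hence $E_T(r)\geq w$.
By~\eqref{eq:relative}, we obtain two facts for each $t\geq0$:
\begin{itemize}
\item there is $q^t\in\cE$ with $q^t_t=z_t$ and $E_\infty(q^t)\leq(1+\theta)w$;
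\item every $q\in\cE$ with $x_t[q]=a_t$ has $E_\infty(q)\geq w/(1+\theta)\geq(1-\theta)w$.
\end{itemize}
Split $E_\infty(q^t)=\alpha_t+g_t+\zeta_t$ into the terms with $j<t$, $j=t$ and $j>t$.
Both $q^t$ and $q^{t+1}$ have the state $a_{t+1}$ at time $t+1$.
We can thus follow $q^{t+1}$ before that time and $q^t$ from then on.
The second fact gives $\alpha_{t+1}+\zeta_t\geq(1-\theta)w$, and with the first fact,
\[
g_t\leq\alpha_{t+1}-\alpha_t+2\theta w.
\]
Now let $q\in\cE$ follow $q^0$ before time $0$, then $z_0,\dots,z_{i-1}$, and $q^i$ from time $i$ on.
By Assumption~\ref{ass:inf}(a), \eqref{eq:away} and telescoping,
\[
\frac{\sigma iw}{c_v}\leq E_\infty(q)=\alpha_0+\sum_{t=0}^{i-1}g_t+g_i+\zeta_i\leq E_\infty(q^i)+2i\theta w\leq(1+\theta)w+2i\theta w.
\]
For large $i$, this contradicts $2\theta<\sigma/c_v$.
The claim follows, and with~\eqref{eq:lower} it gives uniform attractivity.

\textbf{Part III:} Exponential stability for definable data.
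We show that Assumption~\ref{ass:descent} holds on a small sublevel set.
A related consequence of quadratic growth for semialgebraic functions is proved in~\cite{drusvyatskiy}.
Let $\vartheta=\sigma/(\sigma+2c_u)$ and $\kappa=\vartheta/2$.
Let $\mathcal{B}$ be the definable set of all $r\in\cP_T$ with $E_T(r)>0$ and
\[
E_T(\hat r)+2c_ud_T(\hat r,r)^2>(1-\kappa)E_T(r)\qquad\forall\hat r\in\cP_T.
\]
Suppose that $\inf_{\mathcal{B}}E_T=0$.
Then $\sqrt{E_T}$ takes all values in some interval $(0,s_0)$ on $\mathcal{B}$, so there is a definable curve $r(s)\in\mathcal{B}$ with $E_T(r(s))=s^2$.
The vector $s^{-1}(x_j[r(s)]-x_j^*)_{j\in[0,T)}$ is bounded by $\sigma^{-1/2}$ in the norm that defines $d_T$.
It therefore has a limit as $s\to0$.
For $\hat r(s)=r((1-\vartheta)s)$, this implies
\[
\lim_{s\to0}\frac{E_T(\hat r(s))+2c_ud_T(\hat r(s),r(s))^2}{s^2}\leq(1-\vartheta)^2+\frac{2c_u\vartheta^2}\sigma=1-\vartheta<1-\kappa,
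\]
which contradicts $r(s)\in\mathcal{B}$.

Hence there is $\omega\in(0,c_u\epsilon^2/2]$ such that no $r$ with $0<E_T(r)\leq\omega$ lies in $\mathcal{B}$.
The corresponding $\hat r$ satisfies $d_T(\hat r,r)^2\leq\omega/(2c_u)\leq\epsilon^2/4$.
So Assumption~\ref{ass:descent} holds with the levels $0$ and $\omega$.
From time $\tau(\omega)$ on, Lemma~\ref{lem:contract} applies with these levels and $M=1$, and gives some $\gamma'\in(0,1)$ with
\[
W_t\leq(1-\gamma')^{t-\tau(\omega)}W_0\leq(1-\gamma')^{t-\tau(\omega)}c_v|x_0-x_0^*|^2.
\]
By monotonicity, this also holds for $t<\tau(\omega)$.
The same estimate holds from any initial time, and~\eqref{eq:lower} completes the proof.
\end{proof}

For definable data, Theorem~\ref{thm:orig} has the same controller and the same conclusion as~\cite[Thm.~8]{KMA}, without any convexity.
For $T_0=1$, it shows that a periodic artificial reference can be useful even for a constant target.

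\section{Examples}
\label{sec:ex}
Both examples are solved analytically.
They use $N=1$, unit weights $Q,R,S$, and the terminal equality constraint $\mathcal{X}_f(r_j)=\{x_j[r]\}$ with $V_f=0$.

\subsection{Periodic tracking -- disconnected operating range}
Let $x_{t+1}=x_t+u_t$ and $\cZ=[-1,2]\times[-\tfrac3{10},\tfrac3{10}]$.
With $X=[0,\tfrac25]\cup[\tfrac35,1]$, let
\[
\cZ_r=\{(x,u):x\in X,\ x+u\in X,\ |u|\leq\tfrac15\}.
\]
For parameters $0<\sigma\leq1$ and $b\geq3$, take $h(x,u)=\big(\sqrt\sigma x,\sqrt{b|x(1-x)|}\big)$ and $y\equiv0$.
On $\cZ_r$, this gives $\phi_j(x,u)=\sigma x^2+bx(1-x)\leq b=:\bar\phi$.

\textit{Assumptions: }
Whenever it is finite, $V_t(x,r)=2|x-x_t[r]|^2$.
Assumption~\ref{ass:term} holds with $c_u=2$ and $\epsilon=1/10$, and we can take $\bar V=1/2$.
Assumptions~\ref{ass:growth} and~\ref{ass:inf}(a) hold with $r^*\equiv0$ and the constant $\sigma$, and Assumption~\ref{ass:connect} holds with $\nu=5$.
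For Assumption~\ref{ass:inf}(b), let $B=10$.
If all states of $r$ on $I$ are at most $1/5$, set a middle one to zero, which does not increase the cost.
Otherwise $A_I(r)\geq1/25$, and going to $r^*$ and back has price at most $10b$.
So $c_p=250b$ suffices.

For every $T$, the set $\cP_T$ is disconnected, and the constant references at $x=0$ and $x=1$ lie in different components.
Moreover,
\begin{equation}
\label{eq:trap}
\phi_j(x,u)-\sigma=(1-x)\big(bx-\sigma(1+x)\big)>0\qquad\text{for }\tfrac35\leq x<1.
\end{equation}
The constant reference at $x=1$ is thus a strict local minimizer that is not global.
The convexity, connectedness and descent conditions of~\cite{KMA,cotorruelo,soloperto,transient} therefore fail.

\textit{Long periods: }
Here $\bar w=\tfrac12+12b\leq13b$.
For $0<\mu\leq\sigma/4$ and $H=T\geq5200\,b/\sigma$, Corollary~\ref{cor:global}(a) gives exponential convergence to $0$ from every feasible state, with constants independent of $T$.
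The data are semialgebraic, so Theorem~\ref{thm:orig} gives exponential stability for $\mu=0$ and all large $T$.

\textit{Short periods: }
Let $T\leq b/(5\sigma)$ and $x_0=1$.
Every feasible reference has $x_1[r]\geq7/10$.
If it leaves $[\tfrac35,1]$, it passes through $x=2/5$ and costs at least $6b/25>\sigma T$.
Together with~\eqref{eq:trap}, this shows that the constant reference at $x=1$, with total cost $\sigma T$, is the unique minimizer.
By induction, $x_t=1$ for all $t$, for every $\mu\geq0$.
Hence the order $\bar w/\sigma$ in~\eqref{eq:threshold} is sharp for fixed $\epsilon$ and $c_u$.

\subsection{Nonperiodic tracking -- limited preview}
Let $x_{t+1}=u_t$, $\cZ=[-2,2]^2$, $\cZ_r=[-1,1]^2$ and $h(x,u)=(x,\sqrt2(u-x))$.
Assumption~\ref{ass:term} holds with $c_u=\epsilon=1$.
Consider targets $y_j=(a_j,0)$ with arbitrary $|a_j|\leq1$, which are unreachable unless $a$ is constant.
The sequence
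\[
x_j^*=\frac13\sum_{i\in\mathbb{Z}}2^{-|j-i|}a_i\in[-1,1]
\]
solves the stationarity equation $5x_j-2x_{j-1}-2x_{j+1}=a_j$.
With $e_j=x_j[q]-x_j^*$, it follows that $E_\infty(q)=\sum_j\big(e_j^2+2(e_{j+1}-e_j)^2\big)$.
For any reference, setting one error $e_s$ to zero has price at most $2e_{s-1}^2+2e_{s+1}^2$.
Thus Assumption~\ref{ass:inf} holds with $\sigma=1$, $B=3$ and $c_p=2$, and Theorem~\ref{thm:nonper} applies to all these targets with common constants.

Now consider any controller that sees the target at most $T$ steps ahead, and let $x_0=0$.
Fix $t$ and take the two targets with $a_{t+T}=\pm1$ and $a_j=0$ otherwise.
They produce the same state $x_t$, but $x_t^*=\pm2^{-T}/3$.
For one of them, $|x_t-x_t^*|\geq2^{-T}/3$.
Since $t$ is arbitrary, no such controller achieves a residual that decays faster than exponentially in $T$, uniformly over these targets.

\section{Conclusion}
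\label{sec:con}
Under quadratic growth and controllability conditions, a long artificial period makes convexity unnecessary in nonlinear tracking MPC, provided that the online problem is solved globally.
With a small penalty on reference changes, this gives exponential convergence to a globally optimal periodic trajectory and, for nonperiodic targets with preview, a residual that is exponentially small in the period.
For periodic problems that satisfy Assumption~\ref{ass:inf} and have definable data, the scheme of~\cite{KMA} with a long period is exponentially stable as it stands.
We have not shown that its rate is independent of the period.
This question, and guarantees for local solvers, remain open.

\begin{thebibliography}{99}
\small
\bibitem{cotorruelo} A.~Cotorruelo, D.~R. Ramirez, D.~Limon, and E.~Garone. Nonlinear MPC for tracking for a class of nonconvex admissible output sets. \emph{IEEE Trans. Autom. Control}, 66(8), 2021.
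\bibitem{dries} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{driesmiller} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84(2), 1996.
\bibitem{drusvyatskiy} D.~Drusvyatskiy and A.~D. Ioffe. Quadratic growth and critical point stability of semi-algebraic functions. \emph{Math. Program.}, 153, 2015.
\bibitem{evans} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{pirkelmann} L.~Gr\"une and S.~Pirkelmann. Economic model predictive control for time-varying system: Performance and stability results. \emph{Optim. Control Appl. Methods}, 41(1), 2020.
\bibitem{han} S.~Han, B.~Hou, Y.~Zhang, X.~Shi, and X.~Zhao. Model predictive control for tracking bounded references with arbitrary dynamics. arXiv:2503.20490, 2025.
\bibitem{KMA19} J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower. Nonlinear reference tracking: An economic model predictive control perspective. \emph{IEEE Trans. Autom. Control}, 64(1), 2019.
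\bibitem{KMA} J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower. A nonlinear tracking model predictive control scheme for dynamic target signals. \emph{Automatica}, 118, 2020. arXiv:1911.03304.
\bibitem{periodicEMPC} J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower. Periodic optimal control of nonlinear constrained systems using economic model predictive control. \emph{J. Process Control}, 92, 2020. arXiv:2005.05245.
\bibitem{overview} J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower. Analysis and design of model predictive control frameworks for dynamic operation -- An overview. \emph{Annu. Rev. Control}, 57, 2024. arXiv:2307.03004.
\bibitem{robots} J.~K\"ohler, D.~Zhang, R.~Soloperto, A.~Carron, and M.~Zeilinger. An MPC framework for efficient navigation of mobile robots in cluttered environments. arXiv:2509.15917, 2025.
\bibitem{transient} M.~K\"ohler, L.~Kr\"ugel, L.~Gr\"une, M.~A. M\"uller, and F.~Allg\"ower. Transient performance of MPC for tracking. \emph{IEEE Control Syst. Lett.}, 7, 2023. arXiv:2303.10006.
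\bibitem{coop} M.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower. Distributed model predictive control for dynamic cooperation of multi-agent systems. arXiv:2504.00225, 2025.
\bibitem{tutorial} P.~Krupa, J.~K\"ohler, A.~Ferramosca, I.~Alvarado, M.~N. Zeilinger, T.~Alamo, and D.~Limon. Model predictive control for tracking using artificial references: Fundamentals, recent results and practical implementation. arXiv:2406.06157, 2024.
\bibitem{limon08} D.~Limon, I.~Alvarado, T.~Alamo, and E.~F. Camacho. MPC for tracking piecewise constant references for constrained linear systems. \emph{Automatica}, 44(9), 2008.
\bibitem{limon18} D.~Limon, A.~Ferramosca, I.~Alvarado, and T.~Alamo. Nonlinear MPC for tracking piece-wise constant reference signals. \emph{IEEE Trans. Autom. Control}, 63(11), 2018.
\bibitem{limon16} D.~Limon, M.~Pereira, D.~Mu\~noz de la Pe\~na, T.~Alamo, C.~N. Jones, and M.~N. Zeilinger. MPC for tracking periodic references. \emph{IEEE Trans. Autom. Control}, 61(4), 2016.
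\bibitem{muellergruene} M.~A. M\"uller and L.~Gr\"une. Economic model predictive control without terminal constraints for optimal periodic behavior. \emph{Automatica}, 70, 2016.
\bibitem{rawlings} J.~B. Rawlings, D.~Q. Mayne, and M.~Diehl. \emph{Model Predictive Control: Theory, Computation, and Design}. Nob Hill, 2017.
\bibitem{soloperto} R.~Soloperto, J.~K\"ohler, and F.~Allg\"ower. A nonlinear MPC scheme for output tracking without terminal ingredients. \emph{IEEE Trans. Autom. Control}, 68(4), 2023.
\bibitem{widman} K.-O. Widman. H\"older continuity of solutions of elliptic systems. \emph{Manuscripta Math.}, 5, 1971.
\end{thebibliography}
\end{document}
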